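# Learning with Convex Approximate Inference: Sharp Error Bounds Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

London, Huang and Getoor bounded the error of marginals learned with variational inference. Their bound assumes a $\kappa$-strongly convex free energy and a restricted eigenvalue condition, scales as $1/\kappa$, and grows with the graph. We show that the same estimator has error $O(1/(\sqrt m+\kappa))$ from $m$ examples, for every convex free energy, with no eigenvalue condition and no dependence on graph size. With tuned regularization, our bound on the mean squared error is minimax optimal, including its constant. For convex counting number entropies, we then bound the error of the learned model simultaneously under all node evidence, at any interaction strength. The rate is $m^{-1/2}$ below the Kesten–Stigum threshold and an explicit slower power of $m$ above it. We prove that no estimator attains a better exponent, even on tree-structured Ising models.

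## 1. Introduction

Training a loopy graphical model requires inference, which is intractable, so the entropy is commonly replaced by a variational approximation in both training and prediction. London, Huang & Getoor (2015) asked how accurate the resulting marginals are. Their main result (their Proposition 1) concerns a model with $\ell$ labels on a graph $G$, trained on $m$ examples with a $\kappa$-strongly convex free energy. It assumes that the limiting potentials are bounded by 1, and that the Hessian of the loss has eigenvalues at least $\gamma$ on a convex set containing the limiting and learned potentials. With probability $1-2\delta$, the root-mean-squared error (RMSE) is then at most

$$
\frac{\ell\left(2+\sqrt{\tfrac12\ln(2\ell^2|G|/\delta)}\right)}{\kappa\,\gamma\,\sqrt m}. \tag{1}
$$

This suggests that learning on a large graph requires a modulus that does not shrink with $|G|$.

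We show that it does not. For the same estimator and the same bound on the potentials, the RMSE is, with probability $1-\delta$, at most

$$
\frac{\sqrt{1+4\ell^2}+\sqrt{\ln(1/\delta)}}{\sqrt m+2\kappa}. \tag{2}
$$

This holds for every $\kappa\ge0$, needs no eigenvalue condition, and is smaller than Eq. 1 whenever that bound applies. We also determine the exact worst-case value of the modulus: it is equivalent to a fixed number of additional examples.

We then turn to a stronger guarantee. A learned model is usually queried after new evidence has been added to its potentials, and inference may then amplify errors in the parameters. For convex counting number entropies, we bound the error under all node evidence at once, still without strong convexity or dependence on $|G|$. The rate is governed by a branching number, $d$, of the entropy and a contraction coefficient, $\vartheta$, of the data. It is $m^{-1/2}$ when $d\vartheta^2<1$, and

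$$
m^{-\beta/2},\qquad \beta=\frac{\ln(1/\vartheta)}{\ln(d\vartheta)},
$$

when $d\vartheta^2>1$. We prove matching minimax lower bounds in both regimes. At $d\vartheta^2=1$, the bounds differ by a factor of $\ln^2m$.

### 1.1. Related Work

The closest results are Eq. 1 and the asymptotic analysis of Wainwright (2006), who studied learning followed by prediction from noisy evidence. Both rely on the Lipschitz stability that strong convexity provides. We know of no later improvement of Eq. 1.

Wainwright et al. (2003) observed that unregularized tree-reweighted learning reproduces the empirical marginals, and gave the closed-form potentials that we use in Section 4. Our first bound is a short, quantitative form of this moment matching. Its proof uses the classical contraction property of proximal maps (Rockafellar, 1976). Convexity itself cannot be dropped, since moment matching can fail for the Bethe approximation (Heinemann & Globerson, 2011). Our first lower bound follows the Bayesian method of Pinsker (1980), with a Dirichlet prior.

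Our analysis of counting numbers starts from the decomposition of Heskes (2006) and the characterization of convexity by Loh & Wibisono (2014). We combine it with the idea behind Marton's (1996) transportation inequality for Markov chains. Shriver (2019) extended that inequality to trees and found a change in behavior at $d\vartheta^2=1$, the threshold of Kesten & Stigum (1966). The same threshold appears in spectral gap bounds on trees (Martinelli et al., 2004). Those results concern true distributions on trees. Our curvature lemma concerns pseudomarginals on graphs with cycles, and it remains independent of graph size above the threshold.

Bresler & Karzand (2020) and Boix-Adserà et al. (2021) learn tree Ising models for prediction when the tree is unknown and few variables are observed. Here the graph is known, and the evidence may involve every variable.

## 2. Background and Notation

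Let $G=(\mathcal V,\mathcal E)$ be a graph whose nodes each take one of $\ell\ge2$ labels. A *region*, $r$, is a node or an edge, and $|G|\triangleq|\mathcal V|+|\mathcal E|$. A labeling is encoded by a vector $\hat y$ with one indicator block per region. We observe $m$ independent labelings from a distribution $P$, which need not be a Markov random field (MRF). The true marginals are $\mu\triangleq\mathbb E[\hat y]$, and their sample average is $\hat\mu$. The RMSE is measured in the norm $\|x\|_G\triangleq\|x\|_2/\sqrt{|G|}$.

The local polytope, $\tilde{\mathcal M}$, consists of the *pseudomarginals*: vectors $\tau$ whose blocks are probability tables, such that each edge table $\tau_{uv}$ has marginals $\tau_u$ and $\tau_v$. Let $\Psi$ be a continuous convex function on $\tilde{\mathcal M}$, which approximates the negative entropy. It is *$\kappa$-strongly convex* if $\Psi-\frac\kappa2\|\cdot\|_2^2$ is convex. We allow $\kappa=0$. The free energy, approximate log-partition function and inference map are

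$$
E(\tau;\theta)\triangleq\Psi(\tau)-\theta\cdot\tau,\qquad
\tilde\Phi(\theta)\triangleq-\min_{\tau\in\tilde{\mathcal M}}E(\tau;\theta),\qquad
\tilde\mu(\theta)\triangleq\operatorname*{arg\,min}_{\tau\in\tilde{\mathcal M}}E(\tau;\theta).
$$

We take the minimizer to be unique, so that $\tilde\mu=\nabla\tilde\Phi$. For $\Lambda>0$, the learned potentials and marginals are

$$
\hat\theta\triangleq\operatorname*{arg\,min}_\theta\ \tilde\Phi(\theta)-\theta\cdot\hat\mu+\Lambda\|\theta\|_2^2,\qquad \hat\tau\triangleq\tilde\mu(\hat\theta).
$$

London et al. use $\Lambda=1/\sqrt m$. The optimality condition for $\hat\theta$ is

$$
\hat\tau+2\Lambda\hat\theta=\hat\mu. \tag{3}
$$

If inference has several minimizers, one of them satisfies Eq. 3, and Section 3 applies to that one. Finally, $\bar\theta$ denotes any vector with $\tilde\mu(\bar\theta)=\mu$. Equivalently, it minimizes the expected unregularized loss.

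## 3. A Case for Ordinary Convexity

The proof of Eq. 1 passes from the empirical marginals to the potentials, which costs $1/\gamma$, and then back to marginals, which costs $1/\kappa$. In this section we avoid both steps (Section 3.1) and show that the resulting bound is sharp (Section 3.2). The proofs are in Appendix A.

### 3.1. Convexity Suffices for Accurate Marginals

Let $\sigma^2$ be an upper bound on $\mathbb E\|\hat y-\mu\|_G^2=1-\|\mu\|_G^2$. One can always take $\sigma=1$.

**Proposition 1.** *Let $\Psi$ be $\kappa$-strongly convex for some $\kappa\ge0$, and let $\Lambda>0$ and $\delta\in(0,1)$.*

*(a) If $\|\bar\theta\|_G\le B$, then*

$$
\mathbb E\|\hat\tau-\mu\|_G^2\le\frac{\sigma^2/m+4\Lambda^2B^2}{(1+2\Lambda\kappa)^2}, \tag{4}
$$

*and, with probability at least $1-\delta$,*

$$
\|\hat\tau-\mu\|_G\le\frac{\sqrt{\sigma^2/m+4\Lambda^2B^2}+\sqrt{\ln(1/\delta)/m}}{1+2\Lambda\kappa}. \tag{5}
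$$

*(b) If $\max\Psi-\min\Psi\le R|G|$, then, whether or not $\bar\theta$ exists, with probability at least $1-\delta$,*

$$
\|\hat\tau-\mu\|_G\le\frac{\sigma+\sqrt{\ln(1/\delta)}}{\sqrt m}+\sqrt{2\Lambda R}.
$$

If $\|\bar\theta\|_\infty\le1$, we may take $B=\ell$, and $\Lambda=1/\sqrt m$ turns Eq. 5 into Eq. 2. To compare with Eq. 1, note that $\nabla\tilde\Phi$ is $(1/\kappa)$-Lipschitz, so $\kappa\gamma\le1$. Moreover, the numerator of Eq. 1 is at least

$$
2\ell+\sqrt{2\ln(8/\delta)}\ \ge\ 2\ell+\sqrt{\ln8}+\sqrt{\ln(1/\delta)}.
$$

Thus Eq. 2 has both the smaller numerator and the larger denominator.

Part (b) also removes the bound on the potentials. For example, every tree-reweighted entropy has $R\le\ln\ell$. With $\Lambda=1/m$, its RMSE is at most $(1+\sqrt{2\ln\ell}+\sqrt{\ln(1/\delta)})/\sqrt m$, for every graph and every distribution.

### 3.2. The Modulus Is Worth a Fixed Number of Examples

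For $\kappa>0$, the choice $\Lambda=\kappa\sigma^2/(2mB^2)$ reduces Eq. 4 to

$$
\mathbb E\|\hat\tau-\mu\|_G^2\le\frac{\sigma^2}{m+\kappa^2\sigma^2/B^2}. \tag{6}
$$

The corresponding bound for the empirical marginals is $\sigma^2/m$. Strong convexity therefore acts like $\kappa^2\sigma^2/B^2$ extra examples. No smaller bound in terms of these parameters is possible.

**Proposition 2.** *Fix $m\ge1$, $\epsilon\in(0,1)$, and $\kappa,\sigma,B>0$ with $\sigma^2+B^2/\kappa^2\le1-1/\ell$. There exist a graph $G$ and a $\kappa$-strongly convex $\Psi$ with the following property. For every estimator $\check\mu$, some MRF on $G$ with $\mathbb E\|\hat y-\mu\|_G^2\le\sigma^2$ and $\|\bar\theta\|_G\le B$ has*

$$
\mathbb E\|\check\mu-\mu\|_G^2\ge(1-\epsilon)\,\frac{\sigma^2}{m+\kappa^2\sigma^2/B^2}.
$$

## 4. Learning with Counting Number Entropies

For counting number entropies, Proposition 1 can be strengthened in two ways. We control the worst single marginal (Section 4.1) and the marginals under arbitrary evidence (Section 4.2). We then show that the latter rate is optimal (Section 4.3). The proofs are in Appendices B and C.

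Write $H$ for entropy and $I$ for mutual information. Given counting numbers $(c_r)$, let $w_v\triangleq c_v+\sum_{e\ni v}c_e$ and

$$
\Psi(\tau)=-\sum_rc_rH(\tau_r)=-\sum_vw_vH(\tau_v)+\sum_ec_eI(\tau_e). \tag{7}
$$

**Assumption 1.** The function in Eq. 7 is convex on $\tilde{\mathcal M}$. All $w_v$ and $c_e$ lie in $[c_0,1/c_0]$ for some $c_0>0$. For some $d\ge1$, called the *branching number*, every node satisfies $\sum_{e\ni v}c_e\le(d+1)w_v$.

Degrees are then at most $\Delta\triangleq(d+1)/c_0^2$. On bounded-degree graphs, the assumption covers the tree-reweighted (Wainwright et al., 2005) and variable-valid convexified Bethe (Meshi et al., 2009) entropies, which have $w_v=1$, provided their edge weights are bounded below. It also covers exact inference on a tree of maximum degree $d+1$.

**Definition 1.** A positive $\tau\in\tilde{\mathcal M}$ has *contraction* $\vartheta=\tanh J$, where $J>0$, if every edge $e$ and all labels $i,i',j,j'$ satisfy

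$$
\frac{\tau_e(i,j)\,\tau_e(i',j')}{\tau_e(i,j')\,\tau_e(i',j)}\le e^{4J}.
$$

**Assumption 2.** The entries of $\mu$ are at least $\mu_{\min}>0$, and $\mu$ has contraction $\vartheta$.

This is not a high-temperature condition, since the first part implies the second for some $\vartheta<1$. Under Assumption 1, both parts follow from the hypothesis $\|\bar\theta\|_\infty\le1$ of Eq. 1, with constants independent of $|G|$ (Lemma 4). From now on, $C$ denotes a positive constant that depends only on $\ell,c_0,d,\mu_{\min}$ and $\vartheta$, and may change between occurrences.

Every positive $\tau\in\tilde{\mathcal M}$ is the output of inference with the potentials $\theta[\tau]$ defined entrywise by

$$
\theta[\tau]_v\triangleq w_v\ln\tau_v,\qquad \theta[\tau]_{uv}\triangleq c_{uv}\ln\frac{\tau_{uv}}{\tau_u\otimes\tau_v}. \tag{8}
$$

Lemma 3 proves this, and shows that inference always has a unique, positive solution.

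### 4.1. Every Marginal Is Accurate

The rate $\sqrt{\ln|G|/m}$, which Eq. 1 gives for the average error, in fact holds for the largest error.

**Proposition 3.** *Under Assumptions 1 and 2, let*

$$
\epsilon\triangleq\sqrt{\frac{\ln(2\ell^2|G|/\delta)}{2m}}+\frac{8\ell\Lambda}{c_0}\ln\frac2{\mu_{\min}}.
$$

*If $\epsilon\le\mu_{\min}/2$, then $\|\hat\tau-\mu\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

For larger $\epsilon$, the error is trivially at most $2\epsilon/\mu_{\min}$.

### 4.2. Convexity Guarantees Hölder Stability

By *evidence* we mean any vector of potentials, $h$, whose edge blocks are zero. Observing each node through an independent noisy channel adds such a vector, the log-likelihood, to the model. We compare the learned prediction, $\tilde\mu(\hat\theta+h)$, with the infinite-data prediction, $\tilde\mu(\bar\theta+h)$. At $h=0$, this is the error in Eq. 1. For a tree MRF with exact inference, the target is the vector of true posterior marginals. In other cases it is the variational posterior, whose approximation error we do not study.

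Lipschitz stability is of little use here, because the modulus of a tree-reweighted entropy on $\tilde{\mathcal M}$ is at most $2/|G|$. (Consider the segment on which all nodes share one binary label.) We replace it with a weaker form of curvature that does not decay with $|G|$. Define

$$
D(\nu,\tau)\triangleq\sum_rc_r\,\mathrm{KL}(\nu_r\|\tau_r),\qquad A_k\triangleq\sum_{j=0}^{k-1}(\vartheta\sqrt d)^j.
$$

Here $D$ is the Bregman divergence of $\Psi$.

**Lemma 1.** *Under Assumption 1, let $\tau\in\tilde{\mathcal M}$ be positive with contraction $\vartheta$. For all $\nu\in\tilde{\mathcal M}$ and integers $k\ge1$, we have $D(\nu,\tau)\ge0$ and*

$$
\|\nu-\tau\|_G\le C\left(A_k\sqrt{D(\nu,\tau)/|G|}+\vartheta^k\right).
$$

If $d\vartheta^2<1$, letting $k\to\infty$ gives constant curvature at $\tau$. On a tree of maximum degree $d+1$, this permits contraction up to $1/\sqrt d$, compared with $1/(d+1)$ in Propositions 2 and 4 of London et al. Above the threshold, we stop at a finite $k$.

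One difficulty remains. When $m$ is small compared with $\ln|G|$, some regions are estimated very poorly, and their learned potentials can be large. The next result requires only that the marginals be accurate on average.

**Proposition 4.** *Under Assumptions 1 and 2, let $\nu\in\tilde{\mathcal M}$ be positive, and let $\eta\triangleq\|\nu-\mu\|_G$. For all evidence $h$ and integers $k\ge1$,*

$$
\big\|\tilde\mu(\theta[\nu]+h)-\tilde\mu(\theta[\mu]+h)\big\|_G\le C\left(A_k^2\,\eta+\vartheta^k\right).
$$

*If $\Psi$ is $\kappa$-strongly convex with $\kappa>0$, the left side is also at most $C(1+1/\kappa)\eta$.*

Together with Proposition 1, this yields our main guarantee.

**Proposition 5.** *Under Assumptions 1 and 2, let $0<\Lambda\le1/\sqrt m$ and $t\triangleq\sqrt{\ln(e/\delta)/m}\le1$. With probability at least $1-\delta$,*

$$
\sup_h\big\|\tilde\mu(\hat\theta+h)-\tilde\mu(\bar\theta+h)\big\|_G\le C\cdot
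\begin{cases}
t&\text{if }d\vartheta^2<1,\\
t\ln^2(e/t)&\text{if }d\vartheta^2=1,\\
t^{\,\ln(1/\vartheta)/\ln(d\vartheta)}&\text{if }d\vartheta^2>1.
\end{cases}
$$

*If $\Psi$ is $\kappa$-strongly convex with $\kappa>0$, then on the same event the supremum is also at most $C(1+1/\kappa)t$.*

As an example, London et al. cover a grid with four chains, giving weight $1/2$ to interior edges and $3/4$ to boundary edges. The weights at each node sum to at most 2, so $d=1$. This tree-reweighted entropy therefore attains the rate $m^{-1/2}$ at every interaction strength, although its modulus vanishes as the grid grows.

### 4.3. The Exponent Is Optimal

Let $\beta\triangleq1$ if $d\vartheta^2\le1$, and $\beta\triangleq\ln(1/\vartheta)/\ln(d\vartheta)$ otherwise. For an MRF $P$, let $F_P(h)$ denote its exact marginals after evidence $h$ is added.

**Proposition 6.** *Fix an integer $d\ge2$ and $\vartheta=\tanh J\in(0,1)$. There is a constant $c=c(d,\vartheta)>0$ such that the following holds for every $m\ge1$ and every complete $d$-ary tree with at least $8dm$ leaves. For every estimator $\check F$ of the map $F_P$ from $m$ examples, some Ising model $P$ on the tree, with all couplings equal to $J$ and all fields in $[-1,1]$, satisfies*

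$$
\Pr\Big\{\sup_h\|\check F(h)-F_P(h)\|_G\ge c\,m^{-\beta/2}\Big\}\ge\frac17.
$$

With exact inference, these models satisfy Assumption 1 with $c_0=1$ and branching number $d$. They satisfy Assumption 2 with contraction $\vartheta$ and with $\mu_{\min}$ depending only on $d$ and $\vartheta$. Hence, for small fixed $\delta$ and $d\vartheta^2\neq1$, Proposition 5 gives the minimax rate.

The slowdown occurs even when $\|\bar\theta\|_\infty\le1$. On a binary tree with $J=1$, the marginals are learned at rate $m^{-1/2}$, but the optimal rate under evidence is about $m^{-0.32}$.

## 5. Conclusion

Convexity is enough to learn marginals at rate $m^{-1/2}$ on a graph of any size. In the worst case, a positive modulus adds only a fixed amount to the effective sample size. Under arbitrary evidence, convex counting number entropies still have size-independent error, with an optimal exponent that changes at $d\vartheta^2=1$. Strong convexity improves the exponent only above this threshold, where it restores $m^{-1/2}$ convergence to the variational posterior. The exact logarithmic factor at the threshold remains open.

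## A. Proofs from Section 3

### A.1. Proof of the Error Bound (Proposition 1)

The points $\hat\tau$ and $\mu$ minimize the $\kappa$-strongly convex functions $E(\cdot;\hat\theta)$ and $E(\cdot;\bar\theta)$. Hence each of $E(\mu;\hat\theta)-E(\hat\tau;\hat\theta)$ and $E(\hat\tau;\bar\theta)-E(\mu;\bar\theta)$ is at least $\frac\kappa2\|\hat\tau-\mu\|_2^2$. Adding them gives

$$
(\hat\theta-\bar\theta)\cdot(\hat\tau-\mu)\ge\kappa\|\hat\tau-\mu\|_2^2.
$$

By Eq. 3,

$$
(\hat\tau-\mu)+2\Lambda(\hat\theta-\bar\theta)=\hat\mu-\mu-2\Lambda\bar\theta.
$$

Take the inner product with $\hat\tau-\mu$ and apply Cauchy–Schwarz to obtain

$$
(1+2\Lambda\kappa)\|\hat\tau-\mu\|_G\le Z\triangleq\|\hat\mu-\mu-2\Lambda\bar\theta\|_G.
$$

Since $\hat\mu-\mu$ has mean zero, $\mathbb EZ^2\le\sigma^2/m+4\Lambda^2B^2$, which proves Eq. 4.

Replacing one example changes $Z$ by at most $\sqrt2/m$. McDiarmid's inequality therefore gives $\Pr\{Z>\mathbb EZ+x\}\le e^{-mx^2}$. Since $\mathbb EZ\le\sqrt{\mathbb EZ^2}$, Eq. 5 follows.

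For part (b), Eq. 3 and $E(\hat\tau;\hat\theta)\le E(\hat\mu;\hat\theta)$ give

$$
\|\hat\mu-\hat\tau\|_2^2=2\Lambda\,\hat\theta\cdot(\hat\mu-\hat\tau)\le2\Lambda\big(\Psi(\hat\mu)-\Psi(\hat\tau)\big)\le2\Lambda R|G|.
$$

Bound $\|\hat\mu-\mu\|_G$ by McDiarmid's inequality as above, and use the triangle inequality. ∎

### A.2. Proof of the Sharp Lower Bound (Proposition 2)

Let $G$ consist of $n$ disjoint edges. Put $s=B/\kappa$, $a=\sigma^2/s^2$ and $\rho=1-\epsilon/2$. For a positive probability table $q$ on pairs of labels, let $\tau^\circ\in\tilde{\mathcal M}$ have table $q$ on every edge. The quantity $1-\|\tau^\circ\|_G^2$ exceeds $1-1/\ell$ when $q$ is uniform, and tends to zero as $q$ approaches a point mass. We can therefore choose $q$, independently of $n$, so that

$$
1-\|\tau^\circ\|_G^2=\rho(\sigma^2+s^2)=\rho s^2(a+1).
$$

Take $\Psi(\tau)=\frac\kappa2\|\tau-\tau^\circ\|_2^2$. Then $\bar\theta=\kappa(\mu-\tau^\circ)$ satisfies $\tilde\mu(\bar\theta)=\mu$.

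Draw the edge tables independently from $\mathrm{Dirichlet}(aq)$, and let $P$ be their product, which is an MRF on $G$. Each block $\mu_r$ has law $\mathrm{Dirichlet}(a\tau_r^\circ)$, so $\mathbb E\|\mu_r-\tau_r^\circ\|_2^2=(1-\|\tau_r^\circ\|_2^2)/(a+1)$. Thus

$$
\mathbb E\|\mu-\tau^\circ\|_G^2=\rho s^2,\qquad \mathbb E\big[1-\|\mu\|_G^2\big]=\rho\sigma^2.
$$

Since $\rho<1$, the law of large numbers shows that $P$ meets both constraints of the proposition with probability $1-o(1)$ as $n\to\infty$.

The posterior mean of $\mu$ is $(m\hat\mu+a\tau^\circ)/(m+a)$. The Bayes risk is therefore

$$
\frac{m\rho\sigma^2+a^2\rho s^2}{(m+a)^2}=\frac{\rho\sigma^2}{m+a}.
$$

Projecting an estimator onto $\tilde{\mathcal M}$ does not increase its loss, and makes that loss at most 2. Its worst risk over the constrained models is thus at least $\rho\sigma^2/(m+a)-o(1)$, uniformly over estimators. Take $n$ large. ∎

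## B. Properties of Counting Number Entropies

Assumption 1 is in force throughout this appendix.

### B.1. A Conditional Decomposition

The following is a form of the results of Heskes (2006) and Loh & Wibisono (2014). We include the short proof.

**Lemma 2.** *There are nonnegative numbers $\alpha_v$, and $\alpha_{v|u}$ for adjacent $u,v$, such that*

$$
\alpha_{v|u}+\alpha_{u|v}=c_{uv},\qquad \alpha_v+\sum_{u\sim v}\alpha_{v|u}=w_v.
$$

*Consequently, for any numbers $(f_r)$,*

$$
\sum_rc_rf_r=\sum_v\Big(\alpha_vf_v+\sum_{u\sim v}\alpha_{v|u}(f_{uv}-f_u)\Big). \tag{9}
$$

**Proof.** Fix $U\subseteq\mathcal V$. Let the nodes of $U$ share one random label, taking two values with probabilities $q$ and $1-q$, and fix all other labels. The marginals are affine in $q$, and

$$
-\Psi=\Big(\sum_{v\in U}w_v-\sum_{e\subseteq U}c_e\Big)H(q,1-q).
$$

Convexity of $\Psi$ forces $\sum_{e\subseteq U}c_e\le\sum_{v\in U}w_v$. By the weighted form of Hall's theorem, each edge can then split its weight between its endpoints so that each $v$ receives at most $w_v$. Let $\alpha_{v|u}$ be the share that $v$ receives from edge $uv$, and let $\alpha_v$ be its unused capacity. Eq. 9 follows by comparing coefficients. ∎

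### B.2. Proof of the Curvature Lemma (Lemma 1)

*Contraction.* Let $p$ and $p'$ be the conditional distributions of one endpoint of an edge under $\tau$, given two labels of the other endpoint. By Definition 1, the log-odds of any nontrivial event under $p$ and $p'$ differ by at most $4J$. The logistic function increases by at most $\tanh J$ on an interval of length $4J$. So the total variation distance satisfies $\mathrm{TV}(p,p')\le\vartheta$. By Dobrushin's lemma, each conditional kernel of $\tau$ contracts total variation by the factor $\vartheta$.

*A recursion.* Write $K_r=\mathrm{KL}(\nu_r\|\tau_r)$ and $b_v=\mathrm{TV}(\nu_v,\tau_v)$. By the chain rule,

$$
K_{v|u}\triangleq K_{uv}-K_u=\sum_i\nu_u(i)\,\mathrm{KL}\big(\nu_{v|u}(\cdot|i)\,\|\,\tau_{v|u}(\cdot|i)\big)\ge0.
$$

Eq. 9 then gives

$$
D\triangleq D(\nu,\tau)=\sum_v\Big(\alpha_vK_v+\sum_{u\sim v}\alpha_{v|u}K_{v|u}\Big)\ge0.
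$$

Consider the table $\nu_u(i)\,\tau_{v|u}(j|i)$. By Pinsker's and Jensen's inequalities, it is within $\sqrt{K_{v|u}/2}$ of $\nu_{uv}$ in total variation. It is at distance $b_u$ from $\tau_{uv}$, and its $v$-marginal is within $\vartheta b_u$ of $\tau_v$. Therefore

$$
b_v\le\sqrt{K_{v|u}/2}+\vartheta b_u,\qquad \mathrm{TV}(\nu_{uv},\tau_{uv})\le\sqrt{K_{v|u}/2}+b_u. \tag{10}
$$

We also have $b_v\le\sqrt{K_v/2}$. Average these bounds on $b_v$ with weights $\alpha_{v|u}/w_v$ and $\alpha_v/w_v$. This gives the entrywise inequality $b\le g+\vartheta Qb$, where

$$
Q_{vu}=\frac{\alpha_{v|u}}{w_v},\qquad g_v=\frac{\alpha_v}{w_v}\sqrt{K_v/2}+\sum_{u\sim v}Q_{vu}\sqrt{K_{v|u}/2},
$$

and $Q_{vu}=0$ for nonadjacent pairs. With $\|f\|_w^2\triangleq\sum_vw_vf_v^2$, Jensen's inequality gives $\|g\|_w^2\le D/2$. The rows of $Q$ sum to at most 1, and $b\le\mathbf 1$. Iterating $k$ times yields

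$$
b\le\sum_{j<k}\vartheta^jQ^jg+\vartheta^k\mathbf 1. \tag{11}
$$

*Powers of $Q$.* Let $p_v=\sum_u\alpha_{v|u}/w_v$ and $q_v=\sum_u\alpha_{u|v}/w_v$. Then $p_v\le1\le d$ and $p_v+q_v\le d+1$, so

$$
p_vq_v\le p_v(d+1-p_v)=d-(1-p_v)(d-p_v)\le d.
$$

Put $N(f)=\sum_vw_vq_vf_v^2$. Cauchy–Schwarz gives $(Qf)_v^2\le p_v\sum_uQ_{vu}f_u^2$, and we have $\sum_vw_v\sum_uQ_{vu}f_u^2=N(f)$. It follows that

$$
\|Qf\|_w^2\le N(f),\qquad N(Qf)\le d\,N(f),\qquad N(f)\le2d\,\|f\|_w^2.
$$

Hence $\|Q^jf\|_w^2\le2d^j\|f\|_w^2$ for all $j\ge0$. Eq. 11 now gives

$$
\|b\|_w\le A_k\sqrt D+\vartheta^k\sqrt{|G|/c_0}. \tag{12}
$$

*Edges.* Order the endpoints of each edge so that $\alpha_{v|u}\ge c_0/2$. By Eq. 10,

$$
\sum_e\mathrm{TV}(\nu_e,\tau_e)^2\le\sum_{uv\in\mathcal E}\big(K_{v|u}+2b_u^2\big)\le\frac{2D+2\Delta\|b\|_w^2}{c_0}.
$$

Finally, $\|\nu_r-\tau_r\|_2^2\le2\,\mathrm{TV}(\nu_r,\tau_r)^2$ for every region. Sum over regions, and use Eq. 12 and $A_k\ge1$. The resulting constant depends only on $c_0$ and $d$. ∎

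### B.3. Recovering Potentials from Pseudomarginals

Let $T$ be the linear space parallel to the affine hull of $\tilde{\mathcal M}$. Adding an element of $T^\perp$ to the potentials does not affect inference. We use two families of subspaces of $T$.

- For an edge $e$, $T_e$ consists of the vectors supported on $e$ with zero row and column sums.
- For a node $v$, $T_v$ consists of the vectors $X_v(a)$ with $a\in\mathbb R^\ell$ and $\sum_ia_i=0$. Here $X_v(a)$ equals $a$ on $v$, equals $a_i/\ell$ on every entry of an incident edge in which $v$ has label $i$, and is zero elsewhere.

The zero-sum conditions make these subspaces mutually orthogonal. They span $T$, because subtracting $\sum_vX_v(x_v)$ from any $x\in T$ leaves an element of $\bigoplus_eT_e$.

**Lemma 3.** *For every $\theta$, the free energy has a unique minimizer $\tau$. It is positive, satisfies $\theta-\theta[\tau]\in T^\perp$, and has*

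$$
E(\nu;\theta)-E(\tau;\theta)=D(\nu,\tau)\qquad\text{for all }\nu\in\tilde{\mathcal M}. \tag{13}
$$

*Conversely, $\tilde\mu(\theta[\tau])=\tau$ for every positive $\tau\in\tilde{\mathcal M}$. For any evidence $h$, the edge tables of $\tilde\mu(\theta[\tau]+h)$ have the same odds ratios as those of $\tau$.*

**Proof.** Let $\tau$ be a minimizer, and let $z_r$ be the fraction of zero entries in $\tau_r$. Mixing $\tau$ with the uniform pseudomarginals, with weight $s\downarrow0$, changes the free energy by

$$
-\Big(\sum_rc_rz_r\Big)s\ln(1/s)+O(s).
$$

Local consistency gives $z_{uv}-z_u\ge z_v(1-z_u)\ge z_v/\ell$. By Eq. 9, $\sum_rc_rz_r\ge\sum_vw_vz_v/\ell$. If all $z_v$ vanish, the sum equals $\sum_ec_ez_e$. So the sum is positive whenever $\tau$ has a zero entry, which contradicts optimality. Thus $\tau$ is positive.

For any positive $\tau$, Eqs. 7 and 8 give $E(\nu;\theta[\tau])=D(\nu,\tau)$. Hence

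$$
E(\nu;\theta)=D(\nu,\tau)-(\theta-\theta[\tau])\cdot\nu.
$$

The derivative of $D(\cdot,\tau)$ along $T$ vanishes at $\tau$. If $\tau$ is a minimizer, it follows that $\theta-\theta[\tau]\in T^\perp$, which gives Eq. 13. Lemma 1 with $k\to\infty$ shows that $D(\nu,\tau)>0$ unless $\nu=\tau$. This proves uniqueness and the converse.

For the last claim, let $\tau'=\tilde\mu(\theta[\tau]+h)$, so that $\theta[\tau]+h-\theta[\tau']\in T^\perp$. Pair this vector with $(\mathbf e_i-\mathbf e_{i'})\otimes(\mathbf e_j-\mathbf e_{j'})\in T_e$. The result is $c_e$ times the difference of the two log odds ratios, and it equals zero. ∎

**Lemma 4.** *If $\|\bar\theta\|_\infty\le1$, then Assumption 2 holds with constants depending only on $\ell,c_0$ and $d$.*

**Proof.** By Lemma 3, $\mu$ is positive and $\bar\theta-\theta[\mu]\in T^\perp$. Pairing with $T_e$ bounds every log odds ratio of $\mu_e$ by $4/c_e$. For $e=uv$,

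$$
\frac{\mu_u(i)\mu_v(j)}{\mu_e(i,j)}=\sum_{i',j'}\mu_e(i',j')\,\frac{\mu_e(i,j')\mu_e(i',j)}{\mu_e(i,j)\mu_e(i',j')}\in\big[\exp(-4/c_e),\,\exp(4/c_e)\big].
$$

So $\|\theta[\mu]_e\|_\infty\le4$. Pairing with $X_v(\mathbf e_i-\mathbf e_{i'})$ then gives $w_v|\ln(\mu_v(i)/\mu_v(i'))|\le2+10\Delta$. This bounds the node marginals from below, and the display does the same for the edges. ∎

## C. Proofs from Section 4

### C.1. Proof of the Entrywise Bound (Proposition 3)

Let $\Pi$ be the orthogonal projection onto $T$. We first show that $\|\Pi x\|_\infty\le4\ell$ whenever $\|x\|_\infty\le1$.

The projection of $x$ onto $T_v$ is $X_v(a)$. To obtain $a$, add to $x_v$ the row means of all incident edge blocks, with rows indexed by the label of $v$. Then center the result and divide by $1+\deg(v)/\ell$. Thus

$$
\|a\|_\infty\le\frac{2(1+\deg(v))}{1+\deg(v)/\ell}\le2\ell.
$$

The projection onto $T_e$ centers rows and columns, so its entries are at most 4 in magnitude. The entries of $\Pi x$ are therefore bounded by $2\ell$ on nodes and by $2+2+4\le4\ell$ on edges.

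By Hoeffding's inequality and a union bound, $\|\hat\mu-\mu\|_\infty$ is at most the first term of $\epsilon$ with probability at least $1-\delta$. Assume this event, and let

$$
\mathcal K=\{\tau\in\mu+T:\|\tau-\mu\|_\infty\le\epsilon\}.
$$

Every $\tau\in\mathcal K$ lies in $\tilde{\mathcal M}$ and has entries at least $\mu_{\min}/2$. Hence $\|\theta[\tau]\|_\infty\le c_0^{-1}\ln(2/\mu_{\min})$. The continuous map $\tau\mapsto\hat\mu-2\Lambda\Pi\theta[\tau]$ therefore sends $\mathcal K$ into itself, and by Brouwer's theorem it has a fixed point $\tau$.

The potentials $\theta=\Pi\theta[\tau]$ satisfy $\tilde\mu(\theta)=\tau$ and $\tau+2\Lambda\theta=\hat\mu$. This is the optimality condition of the strictly convex learning objective. So $\theta=\hat\theta$ and $\hat\tau=\tau\in\mathcal K$. ∎

### C.2. Proof of Hölder Stability (Proposition 4)

Let $E$ and $E'$ be the free energies with potentials $\theta[\mu]+h$ and $\theta[\nu]+h$, and let $\tau$ and $\tau'$ be their minimizers. By Lemma 3, $\tau$ has contraction $\vartheta$, whatever the evidence. We exchange the two minimizers away from the poorly estimated regions.

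Call a region *bad* if $\|\nu_r-\mu_r\|_\infty>\mu_{\min}/2$. There are at most $4\eta^2|G|/\mu_{\min}^2$ bad regions. Let $S$ consist of the bad nodes and the endpoints of bad edges. Partition the regions as follows.

- The *inner* regions are the nodes of $S$ and the edges with both endpoints in $S$.
- The *crossing* regions are the edges with exactly one endpoint in $S$.
- The remaining regions are *outer*.

Because degrees are at most $\Delta$, at most $C\eta^2|G|$ regions are inner or crossing. Every bad region is inner.

The block $\theta[\nu]_r$ is a function of $\nu_r$ alone. This function is bounded and Lipschitz on tables with entries at least $\mu_{\min}/2$. So every outer or crossing region satisfies

$$
\|\theta[\nu]_r\|_\infty\le C,\qquad\|\theta[\mu]_r\|_\infty\le C,\qquad\|\theta[\nu]_r-\theta[\mu]_r\|_2\le C\|\nu_r-\mu_r\|_2. \tag{14}
$$

Define $\zeta$ to equal $\tau$ on inner regions and $\tau'$ on outer regions. Define $\zeta'$ to equal $\tau'$ on inner regions and $\tau$ on outer regions. In each vector, give every crossing edge the product of its endpoint marginals. Then $\zeta,\zeta'\in\tilde{\mathcal M}$. By Eq. 13 and the optimality of $\tau'$,

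$$
D(\zeta,\tau)\le\big[E(\zeta)-E(\tau)\big]+\big[E'(\zeta')-E'(\tau')\big].
$$

By the first form of Eq. 7, the right side is a sum over regions. An inner region contributes zero. A crossing edge contributes at most $C$, by Eq. 14 and because $h$ vanishes on edges. On an outer region, the entropy and evidence terms cancel, leaving

$$
(\theta[\nu]_r-\theta[\mu]_r)\cdot(\zeta_r-\tau_r).
$$

Write $x=\|\zeta-\tau\|_G$. Eq. 14 and Cauchy–Schwarz give

$$
D(\zeta,\tau)/|G|\le C(\eta x+\eta^2). \tag{15}
$$

By Lemma 1, the arithmetic-geometric mean inequality and $A_k\ge1$,

$$
x\le CA_k(\sqrt{\eta x}+\eta)+C\vartheta^k\le\frac x2+CA_k^2\eta+C\vartheta^k.
$$

The vectors $\zeta$ and $\tau'$ agree on outer regions, so $\|\zeta-\tau'\|_G\le C\eta$. The first claim follows from the triangle inequality.

If $\kappa>0$, Eq. 13 gives $D(\zeta,\tau)/|G|\ge\kappa x^2/2$. Either $x\le\eta$, or Eq. 15 gives $x\le C\eta/\kappa$. This proves the second claim. ∎

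### C.3. Proof of the Bound Under Evidence (Proposition 5)

By Lemma 3, $\hat\tau$ is positive, and for all $h$,

$$
\tilde\mu(\hat\theta+h)=\tilde\mu(\theta[\hat\tau]+h),\qquad\tilde\mu(\bar\theta+h)=\tilde\mu(\theta[\mu]+h).
$$

Apply Eq. 5 with $\bar\theta=\theta[\mu]$, for which $B\le C$. With probability at least $1-\delta$, we obtain $\|\hat\tau-\mu\|_G\le Ct$. On this event, Proposition 4 bounds the supremum by $C(A_k^2t+\vartheta^k)$ for every $k\ge1$, and by $C(1+1/\kappa)t$ if $\kappa>0$. It remains to choose $k$.

- If $d\vartheta^2<1$, then $A_k\le C$, and we let $k\to\infty$.
- If $d\vartheta^2=1$, then $A_k=k$, and we take $k=\lceil\ln(e/t)/\ln(1/\vartheta)\rceil$.
- If $d\vartheta^2>1$, then $A_k^2\le C(d\vartheta^2)^k$. Take the least $k\ge1$ with $(d\vartheta)^k\ge1/t$. Then $(d\vartheta)^kt\le d\vartheta$, so $A_k^2t\le C\vartheta^k$. Also $\vartheta^k\le t^{\ln(1/\vartheta)/\ln(d\vartheta)}$. ∎

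### C.4. Proof of the Lower Bound Under Evidence (Proposition 6)

We place weak fields of unknown sign on the leaves. Every estimator gets a constant fraction of the signs wrong. Suitable evidence then isolates errors of one sign, which the tree amplifies.

Let the tree have $n$ leaves, and put $t=1/\sqrt{8m}$. For $\xi\in\{\pm1\}^n$, define a distribution on spins $y_v\in\{\pm1\}$ by

$$
P_\xi(y)\propto\exp\Big(J\sum_{uv\in\mathcal E}y_uy_v+t\sum_{v\text{ leaf}}\xi_vy_v\Big).
$$

Write $F_\xi=F_{P_\xi}$ and $\mathrm{dist}(F,F')=\sup_h\|F(h)-F'(h)\|_G$.

*The signs cannot be recovered.* This step is Assouad's argument (see Tsybakov, 2009). Suppose $\xi$ and $\xi'$ differ only at $v$. The sum of the two KL divergences between $P_\xi$ and $P_{\xi'}$ is

$$
2t\,\big|\mathbb E_\xi Y_v-\mathbb E_{\xi'}Y_v\big|\le4t^2,
$$

because the derivative of $\mathbb EY_v$ in its own field is $\mathrm{Var}(Y_v)\le1$. By Pinsker's inequality, the laws of the two samples are within $\sqrt{2mt^2}=1/2$ in total variation.

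For uniformly random $\xi$, any estimator $\check\xi$ therefore errs in each coordinate with probability at least $1/4$. For some $\xi$, the expected Hamming distance, $\mathrm{Ham}(\check\xi,\xi)$, is at least $n/4$. Since this distance is at most $n$,

$$
\Pr\{\mathrm{Ham}(\check\xi,\xi)\ge n/8\}\ge1/7. \tag{16}
$$

*Evidence aligns the errors.* Suppose $\mathrm{Ham}(\xi,\xi')\ge n/8$. After exchanging $\xi$ and $\xi'$ if necessary, the set $W=\{v:\xi_v=1,\ \xi'_v=-1\}$ has at least $n/16$ leaves.

For each leaf outside $W$, add a field $M$ to that leaf and a field $-J$ to its parent. As $M\to\infty$, the leaf is fixed to $+1$, and its effect on the parent is canceled. In the limit, the remaining spins follow the Ising model on the tree with those leaves deleted. The field on $W$ is $+t$ under $\xi$ and $-t$ under $\xi'$, and all other fields are zero.

Let $a_v$ be the mean of $Y_v$ in the first limiting model. By symmetry it is $-a_v$ in the second, so the two marginals of $v$ are at Euclidean distance $\sqrt2|a_v|$. Since $|G|\le4n$, Cauchy–Schwarz gives

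$$
\mathrm{dist}(F_\xi,F_{\xi'})\ge\frac1{\sqrt2\,n}\sum_{v\in W}a_v. \tag{17}
$$

*The tree amplifies the errors.* In the first limiting model, let $x_v$ be the effective field on $v$ from its own subtree. Then $x_v=t$ on $W$, and we set $x_v=0$ on deleted leaves. At internal nodes, the sum-product recursion is

$$
x_v=\sum_{u\text{ child of }v}f(x_u),\qquad f(x)\triangleq\operatorname{artanh}(\vartheta\tanh x).
$$

For $x\ge0$, we have $f(x)\ge\vartheta\tanh x\ge\vartheta x/(1+x)$.

Let $\pi_v$ be the fraction of the original leaves below $v$ that lie in $W$. Define $s_0=t$ and $s_{j+1}=d\vartheta s_j/(1+s_j)$. Every node at height $j$ satisfies $x_v\ge\pi_vs_j$. This follows by induction, since $f(\pi_us_j)\ge\pi_u\vartheta s_j/(1+s_j)$ and the children's fractions sum to $d\pi_v$.

All messages are nonnegative, including the message from the parent. By concavity of $\tanh$ on $[0,\infty)$, a node at height $k$ therefore has

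$$
a_v\ge\tanh x_v\ge\pi_v\tanh s_k.
$$

If $u$ is a retained child of $v$, then $\mathbb E[Y_u\mid Y_v]=\tanh(JY_v+x_u)\ge\vartheta Y_v$, so $a_u\ge\vartheta a_v$. A node $v$ at height $k$ has $\pi_vd^k$ leaves of $W$ below it, and the $n/d^k$ fractions at that height average at least $1/16$. By Jensen's inequality,

$$
\sum_{u\in W}a_u\ge d^k\vartheta^k\tanh(s_k)\sum_{v\text{ at height }k}\pi_v^2\ge\frac{n\,\vartheta^k\tanh s_k}{256}. \tag{18}
$$

If $d\vartheta^2\le1$, take $k=0$, for which $\tanh s_0\ge t/2$.

Otherwise, take $k=\lceil\ln(1/t)/\ln(d\vartheta)\rceil$. Since $d\vartheta>\sqrt d$, we have $d^k\le d/t^2=8dm\le n$, so the tree has nodes at this height. The recursion $1/s_{j+1}=(1+1/s_j)/(d\vartheta)$ gives

$$
\frac1{s_k}\le\frac1{t(d\vartheta)^k}+\frac1{d\vartheta-1}\le\frac{d\vartheta}{d\vartheta-1}.
$$

Moreover, $\vartheta^k\ge\vartheta t^\beta$.

In both cases, Eqs. 17 and 18 provide a constant $c=c(d,\vartheta)>0$ such that

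$$
\mathrm{Ham}(\xi,\xi')\ge n/8\quad\Longrightarrow\quad\mathrm{dist}(F_\xi,F_{\xi'})\ge2c\,m^{-\beta/2}. \tag{19}
$$

*Reduction to sign recovery.* Given $\check F$, let $\check\xi$ minimize $\mathrm{dist}(\check F,F_{\xi'})$ over $\xi'$. The triangle inequality gives $\mathrm{dist}(F_{\check\xi},F_\xi)\le2\,\mathrm{dist}(\check F,F_\xi)$. By Eqs. 16 and 19, some $\xi$ has $\mathrm{dist}(\check F,F_\xi)\ge c\,m^{-\beta/2}$ with probability at least $1/7$. ∎
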